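\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}
\newcommand{\bD}{\mathbf D}
\newcommand{\bT}{\mathbf T}
\newcommand{\bR}{\mathbf R}
\newcommand{\bF}{\mathbf F}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title[Almost every sample path regularizes all linear problems]
{Block coordinate descent along almost every sample path regularizes all linear ill-posed problems}
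\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study block coordinate descent for an ill-posed equation $\sum_{i=1}^bA_ix_i=y$ in Hilbert spaces. For uniformly sampled blocks and an a priori stopping rule, Jin and Liu proved almost sure weak convergence along subsequences, with an exceptional event that depends on the problem and on the noise. We show that the order of the blocks has to be drawn only once. Almost every sample path, combined with the discrepancy principle, is a strongly convergent regularization method for all operators, all data and all noise simultaneously, even if these are chosen with knowledge of the path. This holds for independent sampling, random reshuffling, Markov sampling and the cyclic order. The main estimate bounds the error operators in norm as for the Landweber iteration, with one random factor that is independent of the problem and has finite moments of all orders. When the blocks preserve the source sets, the same paths give order optimal convergence rates. An example shows that such results do not follow from almost sure convergence for each single problem.
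\end{abstract}

\maketitle

\section{\bf Introduction}

Let $X_1,\dots,X_b$ and $\Y$ be real Hilbert spaces and let $A_i:X_i\to\Y$ be bounded linear operators. We are concerned with the equation
\begin{equation}\label{problem}
Ax:=\sum_{i=1}^bA_ix_i=y,\qquad x\in\X:=X_1\times\cdots\times X_b .
\end{equation}
The blocks $x_i$ may be the frames of a video, or the restrictions of an image to subdomains. We assume $y\in\Ran(A)$. The range need not be closed, and only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. The following method changes one block at a time, in an order given by a sequence $(i_k)$ in $\{1,\dots,b\}$ called the control.

\begin{algorithm}[Block coordinate descent]\label{alg}
Choose $x_0^\delta=x_0\in\X$ and step sizes $0<\gamma_i<2/\|A_i\|^2$, and put $r_0^\delta=Ax_0-y^\delta$. For $k=0,1,\dots$, with $i=i_k$:
\begin{enumerate}
\item[(i)] set $x^\delta_{k+1,i}=x^\delta_{k,i}-\gamma_iA_i^*r_k^\delta$ and keep the other blocks;
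\item[(ii)] set $r^\delta_{k+1}=r_k^\delta+A_i(x^\delta_{k+1,i}-x^\delta_{k,i})$.
\end{enumerate}
\end{algorithm}

Without strong convexity, the standard analyses in optimization \cite{BT,GO,N} bound the objective value, which does not control the error of an ill-posed problem. Rabanser, Neumann and Haltmeier \cite{RNH} analyzed almost cyclic controls for operators of tensor product form and left general operators open. Jin and Liu \cite{JL} treated general operators by drawing the $i_k$ independently and uniformly, with a step size below $2/\|A\|^2$. For a given sequence of noisy data and an a priori stopping rule, they proved that a subsequence converges weakly almost surely. They obtained strong convergence for the tensor product form. They also pointed to three unresolved matters: the cyclic order for general $A$, a bound on the iterates along sample paths, and the mismatch between adjacent blocks when the solution is smooth.

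There is a further difficulty, which would remain even if strong almost sure convergence were known for every problem. A regularization method \cite{EHN} is \emph{one} family of maps that works for \emph{all} attainable data and for the worst noise. Once the seed of the random number generator is fixed, Algorithm \ref{alg} is such a family of maps. A theorem for each single problem does not say that this family is a regularization method, since there are uncountably many exceptional events. The obstruction is real. In Subsection \ref{ex1} we describe a natural variant with independent sampling that converges almost surely for each $y$, although almost every sample path diverges for some $y$.

We prove that Algorithm \ref{alg} has no such defect, and that the exceptional event can even be chosen independently of the operator. Let $G_k$ be the operator that maps the initial error to the $k$th error for exact data. For a class of controls that includes independent sampling, reshuffling, Markov sampling and periodic orders, we construct a random integer $N_*$ from the sample path alone. It has finite moments of all orders, and
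\begin{equation}\label{intro}
\|G_k\|+\sqrt k\,\|AG_k\|\le C\sqrt{N_*}\qquad\text{for all }k
\end{equation}
holds simultaneously for all Hilbert spaces and all operators (Theorem \ref{main}). The deterministic constant $C$ depends on the problem only through bounds on $\|A\|$ and the step sizes. Consequently every path with $N_*<\infty$, stopped by the discrepancy principle, is a strongly convergent regularization method for every equation \eqref{problem} (Theorem \ref{reg}). The question on the cyclic order is answered as the special case without randomness. The same paths give order optimal rates when the blocks preserve the source sets (Theorem \ref{rates}). For finitely smoothing convolutions, smooth overlapping blocks then give the optimal rate for every degree of smoothness.

Concentration inequalities for random matrix products \cite{HNTW} do not give \eqref{intro}, because they depend on the dimension and fix the operators before the sampling. The last-iterate bounds in \cite{DD} and the rates in \cite{JLZ} hold in expectation for a fixed problem. The closest work on orders that are independent of the problem is that of Melo, da Cruz Neto and de Brito \cite{MCB} and Thimm \cite{T}, who study convergence criteria for products of projections along a set of orders of full measure. Such products correspond to the residuals $r_k^\delta$, and their convergence gives no bound on the iterates.

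Our proof compares the iteration with an averaged one on dyadic time intervals. This strategy comes from large-scale regularity theory in homogenization \cite{AL,ABM}. The averaged iteration is a Ritt operator. Ritt operators were used for cyclic projections in \cite{BS}, and our resolvent bound is a discrete form of the familiar one for products of accretive and self-adjoint operators \cite{AKM}. The main new step is a law of large numbers that is uniform over all operators (Proposition \ref{lln}). We approximate the fluctuation over a short time window by a polynomial in indicator functions of the control, and bound the sum of its coefficients independently of the operator. That such polynomials see only the frequencies of patterns is a standard idea in pseudorandomness, cf.\ \cite{NN}.

Section \ref{s2} contains the convergence analysis. Section \ref{s3} extends it to convergence rates and to the Landweber--Kaczmarz method. Section \ref{s4} gives examples.

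\section{\bf Convergence analysis}\label{s2}

In order to include overlapping blocks, we let $A:\X\to\Y$ be a bounded operator between arbitrary real Hilbert spaces and study
\begin{equation}\label{iter}
x_{k+1}^\delta=x_k^\delta-B_{i_k}A^*(Ax_k^\delta-y^\delta),\qquad x_0^\delta=x_0 .
\end{equation}

\begin{assumption}\label{A1}
The operators $B_1,\dots,B_b$ on $\X$ are self-adjoint and, for some $\kappa\ge1$,
$$
\|A\|\le\kappa,\qquad 0\le B_i\le\kappa I,\qquad \sum_{i=1}^bB_i\ge\kappa^{-1}I,\qquad \|AB_iA^*\|\le2-\kappa^{-1}.
$$
\end{assumption}

We then call $(A,B_1,\dots,B_b)$ an \emph{admissible system}. Algorithm \ref{alg} is the case $B_i=\gamma_iP_i$, where $P_i$ is the projection onto the $i$th block, and it is always admissible. We write $x_k$ for the iterates with exact data, and put
$$
H=A^*A,\qquad G_k=(I-B_{i_{k-1}}H)\cdots(I-B_{i_0}H).
$$
Thus $x_k-\hat x=G_k(x_0-\hat x)$ for every solution $\hat x$. A \emph{word} is a finite sequence $w$ of indices, and $|w|$ is its length.

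\begin{assumption}\label{A2}
The control is the concatenation of independent and identically distributed words $w_0,w_1,\dots$. Each word contains all of the indices $1,\dots,b$, and $\EE e^{\varepsilon|w_0|}<\infty$ for some $\varepsilon>0$.
\end{assumption}

For random reshuffling the words are permutations, and for a periodic order they are deterministic. For independent indices with positive probabilities, end a word as soon as it contains every index. More generally, let $i_k=\pi(s_k)$, where $(s_k)$ is an irreducible finite Markov chain with a fixed initial state and $\pi$ is onto. Begin a new word at the first return to that state after all indices have occurred. The strong Markov property then gives Assumption \ref{A2}.

Assumption \ref{A2} is in force in Sections \ref{s2} and \ref{s3}. We put $t_n=|w_0|+\dots+|w_{n-1}|$. In this section $C$ denotes constants that depend only on $\kappa$ and the law of $w_0$; subscripts indicate further dependence. Expectations are taken with the system frozen, so they are simply weighted sums over words. The system may therefore be chosen after the sample path.

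\subsection{\bf Stability estimate}

For a word $w=(j_0,\dots,j_{l-1})$ and $\xi\in\X$, define $M(w)\xi=u_l$, where
\begin{equation}\label{u}
u_0=0,\qquad u_{k+1}=u_k+B_{j_k}(\xi-Hu_k).
\end{equation}
Solving the recursions for $u_k$ and for $\xi-Hu_k$ gives
\begin{equation}\label{M}
\begin{aligned}
M(w)&=\sum_{k<l}(I-B_{j_{l-1}}H)\cdots(I-B_{j_{k+1}}H)B_{j_k}\\
&=\sum_{k<l}B_{j_k}(I-HB_{j_{k-1}})\cdots(I-HB_{j_0}).
\end{aligned}
\end{equation}
Hence $M(w)^*$ is the operator of the reversed word. The steps of \eqref{iter} along $w$ send $x$ to $x-M(w)A^*(Ax-y^\delta)$.

For $L\ge1$ let $\M(L)$ be the set of operators $M$ on $\X$ such that
$$
\|M\|\le L,\qquad 2\la M\xi,\xi\ra-\|AM\xi\|^2\ge L^{-1}\|\xi\|^2\quad\text{for all }\xi\in\X .
$$
Every $M\in\M(L)$ satisfies
\begin{equation}\label{descent}
\|A(I-MH)u\|^2\le\|Au\|^2-L^{-1}\|Hu\|^2 .
\end{equation}

\begin{lemma}\label{stab}
For every word $w$ of length $l$,
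$$
\|M(w)\|\le2\kappa^2l,\qquad\|M(w)A^*\|\le\kappa\sqrt l,\qquad\|I-AM(w)A^*\|\le1 .
$$
If $w$ contains every index, then $M(w)$ and $M(w)^*$ belong to $\M(Cl)$.
\end{lemma}

\begin{proof}
Let $\phi(u)=2\la\xi,u\ra-\|Au\|^2$. With $B=B_{j_k}$ and $\eta=\xi-Hu_k$ we have
$$
\phi(u_{k+1})-\phi(u_k)=2\la B\eta,\eta\ra-\|AB\eta\|^2\ge\kappa^{-1}\la B\eta,\eta\ra\ge\kappa^{-2}\|u_{k+1}-u_k\|^2 .
$$
So $\Sigma:=\sum_{k<l}\|u_{k+1}-u_k\|^2\le\kappa^2\phi(u_l)$, while $\|u_k\|^2\le l\Sigma$ for $k\le l$. The first bound follows from $\phi(u_l)\le2\|\xi\|\|u_l\|$. For $\xi=A^*z$ we have $\phi(u_l)=\|z\|^2-\|z-Au_l\|^2$, which gives the other two.

By \eqref{u}, $\|B_{j_k}\xi\|\le C\sqrt{l\Sigma}$ for every $k<l$. If all indices occur, then
$\|\xi\|^2\le\kappa^2\|\sum_iB_i\xi\|^2\le Cl\,\phi(u_l)$. Thus $M(w)\in\M(Cl)$, and the same applies to the reversed word.
\end{proof}

In particular, for every control $\|AG_kx\|$ is nonincreasing in $k$, and
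\begin{gather}
\|G_{k+l}x-G_kx\|\le\kappa\sqrt l\,\|AG_kx\|,\label{incr}\\
\|x_k^\delta-x_k\|\le\kappa\sqrt k\,\delta,\qquad\|(Ax_k^\delta-y^\delta)-(Ax_k-y)\|\le\delta .\label{noise}
\end{gather}
We also need stability under a forcing term.

\begin{lemma}\label{maxreg}
Let $K_j\in\M(L)$, $v_0=0$ and $v_{j+1}=(I-K_jH)v_j+f_j$ for $0\le j<m$. Then
$$
\sum_{j<m}\|Hv_j\|^2\le CL^4\sum_{j<m}\|f_j\|^2 .
$$
\end{lemma}

\begin{proof}
Since $\|H(I-K_jH)v_j\|\le CL\|Hv_j\|$, \eqref{descent} gives
\begin{align*}
\|Av_{j+1}\|^2-\|Av_j\|^2&\le-L^{-1}\|Hv_j\|^2+CL\|Hv_j\|\|f_j\|+C\|f_j\|^2\\
&\le-(2L)^{-1}\|Hv_j\|^2+CL^3\|f_j\|^2 .
\end{align*}
Now sum over $j$.
\end{proof}

\subsection{\bf The averaged iteration}

Put
$$
M_n=M(w_n),\qquad\bar M=\EE M(w_0),\qquad D_n=M_n-\bar M,\qquad S=I-\bar MH .
$$
The series defining $\bar M$ converges in norm. By Lemma \ref{stab} and Jensen's inequality, $\bar M$ and $\bar M^*$ belong to $\M(C)$. In general $S$ is neither self-adjoint nor a contraction. We use the following result of Lyubich \cite{L} and of Nagy and Zem\'anek \cite{NZ}.

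\begin{proposition}\label{ritt}
Let $T$ be a bounded operator on a complex Hilbert space such that $z-T$ is invertible and $\|(z-T)^{-1}\|\le K/|z-1|$ for all $|z|>1$. Then $\|T^n\|$ and $(n+1)\|T^n(I-T)\|$ are bounded in $n$.
\end{proposition}

The bounds can be taken to depend only on $K$, as one sees by applying the proposition to direct sums.

\begin{lemma}\label{avg}
Let $M\in\M(L)$ and $T=I-MH$. Then
$$
\|T^n\|+(n+1)\|HT^n\|+(n+1)\|T^n-T^{n+1}\|\le C_L ,
$$
and $T^n$ converges strongly to a bounded projection onto $\ker A$.
\end{lemma}

\begin{proof}
The operator $M$ is coercive and $\|M^{-1}\|\le2L$. Taking $\xi=M^{-1}u$ in the definition of $\M(L)$, we see that $Q=M^{-1}-H/2$ satisfies $\la Qu,u\ra\ge\|u\|^2/(2L^3)$. In the complexification of $\X$,
$$
z-T=(z-1)M(Q+\zeta H),\qquad\zeta=\frac{z+1}{2(z-1)} .
$$
If $|z|>1$, then $\operatorname{Re}\zeta>0$. The Lax--Milgram lemma gives $\|(Q+\zeta H)^{-1}\|\le2L^3$. Proposition \ref{ritt} and the identity $H=M^{-1}(I-T)$ now give the estimates. By the mean ergodic theorem for power bounded operators, $\X$ is the topological direct sum of $\ker(I-T)=\ker A$ and $\overline{\Ran(I-T)}$. On the second summand $T^n\to0$ strongly, because $\|T^n(I-T)\|\to0$.
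\end{proof}

\subsection{\bf A law of large numbers for all operators}

We first define the good sample paths, without reference to any operator. For an integer $N\ge3$ let
\begin{equation}\label{gm}
g=\lfloor(\log N)^{1/16}\rfloor,\qquad m=\lfloor e^{\sqrt g}\rfloor\le N .
\end{equation}
As $N\to\infty$, the number $m$ grows faster than every power of $\log N$ and more slowly than every positive power of $N$.

A \emph{window} is an $m$-tuple of words, and $\bw_s=(w_s,\dots,w_{s+m-1})$. Let $E_{\rm long}$ be the set of windows that contain a word longer than $g$. Let $\mathcal E_N$ consist of $E_{\rm long}$ and of all sets of windows obtained by prescribing some of the entries to be given words of length at most $g$. We call $N$ \emph{regular} for a sample path if
\begin{enumerate}
\item[(R1)] $t_N\le2N\,\EE|w_0|$, and $|w_n|\le(\log N)^2$ for all $n<2N$;
\item[(R2)] $\big|\#\{0\le s<N:\bw_s\in E\}-N\,\PP(\bw_0\in E)\big|\le N^{2/3}$ for all $E\in\mathcal E_N$.
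\end{enumerate}
Let $N_*\ge3$ be the least integer such that every $N\ge N_*$ is regular, with $N_*=\infty$ if there is none.

\begin{lemma}\label{tail}
There are $c,C>0$, depending only on the law of $w_0$, such that $\PP(N_*>N)\le Ce^{-c(\log N)^2}$. In particular $N_*$ has finite moments of all orders.
\end{lemma}

\begin{proof}
By Chernoff's bound and a union bound, (R1) fails with probability at most $e^{-cN}+CNe^{-\varepsilon(\log N)^2}$. Windows whose indices are congruent modulo $m$ are independent, and $\mathcal E_N$ has at most $(b+1)^{gm}+1$ elements. Apply Hoeffding's inequality in each residue class with deviation $N^{2/3}/m$. It shows that (R2) fails with probability at most
$$
2m\big((b+1)^{gm}+1\big)\exp(-2N^{1/3}/m^2)\le C\exp(-N^{1/4}).
$$
Summing these bounds over the integers from $N$ on proves the lemma.
\end{proof}

The deviation from the averaged iteration over one window is described by
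$$
\Phi(\bw_s)=\sum_{j<m}D_{s+j}(I-HM_{s+j-1})\cdots(I-HM_s).
$$
The next proposition gains a power of $m$ over the size $m^2$ that $\|\Phi^*\xi\|^2$ would have without cancellation.

\begin{proposition}\label{lln}
If $N$ is regular, then for every admissible system and every $\xi\in\X$,
$$
\sum_{s<N}\|\Phi(\bw_s)^*\xi\|^2\le CNm^{3/2}\|\xi\|^2 .
$$
\end{proposition}

\begin{proof}
Let $\|\xi\|=1$ and $f(\bw)=\|\Phi(\bw)^*\xi\|^2$.

\emph{Step 1: a linear system.} For $\bw=(w_0,\dots,w_{m-1})$ put $K_j=M(w_{m-1-j})^*$ and $\bar K=\bar M^*$. Then $\Phi(\bw)^*\xi=v_m$, where $v_0=0$ and
\begin{equation}\label{v}
\begin{aligned}
v_{j+1}&=(I-K_jH)v_j+(K_j-\bar K)\xi\\
&=(I-\bar KH)v_j+(K_j-\bar K)z_j,\qquad z_j:=\xi-Hv_j .
\end{aligned}
\end{equation}
On $\X^m$ define $\bD=\operatorname{diag}(K_j-\bar K)$ and
$$
(\bR\mathbf u)_j=H\sum_{l<j}(I-\bar KH)^{j-1-l}u_l,\qquad
\bF\mathbf u=\sum_{l<m}(I-\bar KH)^{m-1-l}u_l .
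$$
The operators $\bR$ and $\bF$ do not depend on $\bw$. Lemmas \ref{maxreg} and \ref{avg} give $\|\bR\|\le C$ and $\|\bF\|\le C\sqrt m$. With $\bT=I+\bR\bD$ and $\boldsymbol\xi=(\xi,\dots,\xi)$, equation \eqref{v} says that
$$
\bT\bz=\boldsymbol\xi,\qquad f(\bw)=\|\bF\bD\bz\|^2 .
$$
The operator $\bT$ is invertible, being triangular with unit diagonal. Suppose that all $K_j\in\M(L)$. The solution of $\bT\bz=\boldsymbol\eta$ for a general right-hand side is given by \eqref{v} with $\eta_j$ in place of $\xi$. Lemma \ref{maxreg}, applied to the first line of \eqref{v}, therefore yields
\begin{equation}\label{crude}
\|\bD\|+\|\bT\|\le CL,\qquad\|\bT^{-1}\|\le CL^3,\qquad f(\bw)\le CL^8m^2 .
\end{equation}
Together with (R1), this proves the proposition for $N$ below any fixed constant. So we may assume that $g$ is large.

\emph{Step 2: the mean.} For a random window, $z_j$ depends only on $K_0,\dots,K_{j-1}$, while $K_j-\bar K$ is independent of these and has mean zero. The $m$ terms of $\bF\bD\bz$ are therefore orthogonal in mean square. Using Lemma \ref{avg}, the bound $\EE\|K_j-\bar K\|^2\le C$ and \eqref{crude}, we get
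\begin{equation}\label{mean}
\EE f\le C\,\EE\|\bz\|^2\le Cm\,\EE\max_{j<m}|w_j|^6\le Cm\big(m\,\EE|w_0|^{12}\big)^{1/2}\le Cm^{3/2}.
\end{equation}

\emph{Step 3: polynomial approximation.} Replace $K_j$ by $\bar K$ whenever the corresponding word is longer than $g$, and call the resulting function $\tilde f$. In this step $\bD$, $\bT$ and $\bz$ refer to the modified $K_j$. Now \eqref{crude} holds with $L=Cg$ for every window. For large $g$ we thus have $\|\bT\|\le g^2$ and $\|\bT^{-1}\|\le g^4$, so that
$$
0\le I-g^{-4}\bT^*\bT\le(1-g^{-12})I .
$$
With $p=g^{13}$ define
$$
\bz'=g^{-4}\sum_{l<p}(I-g^{-4}\bT^*\bT)^l\,\bT^*\boldsymbol\xi=\bz-(I-g^{-4}\bT^*\bT)^p\bz,
$$
and let $q(\bw)=\|\bF\bD\bz'\|^2$. Then $\|\bz'\|\le\|\bz\|$ and $\|\bz-\bz'\|\le e^{-g}\|\bz\|$. Hence, for every window,
\begin{equation}\label{approx}
|q-\tilde f|\le Ce^{-g}g^8m^2\le1 .
\end{equation}

For a word $\alpha$ of length at most $g$, let $\chi_{j,\alpha}(\bw)$ be the indicator of $w_j=\alpha$. Then $\bD=\sum_{j,\alpha}\chi_{j,\alpha}\bD_{j,\alpha}$, where the $\bD_{j,\alpha}$ do not depend on $\bw$ and
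$$
\sum_{j,\alpha}\|\bD_{j,\alpha}\|\le Cgm(b+1)^g\le e^{Cg}.
$$
Define the \emph{weight} of a formal polynomial in the $\chi_{j,\alpha}$, with operator, vector or scalar coefficients, as the sum of the norms of its coefficients. Weight is subadditive, is unchanged by taking adjoints, and is submultiplicative under products and inner products. Each of $\bF,\bD,\bT,\boldsymbol\xi$ has weight at most $e^{Cg}$. By the first formula for $\bz'$, the function $q$ is a scalar polynomial of weight at most
$$
e^{Cgp}\le e^{g^{15}}\le N^{1/3}.
$$
As a function of the window, each monomial is zero or the indicator of a set in $\mathcal E_N$. Applying (R2) to each monomial gives $\sum_{s<N}q(\bw_s)\le N\EE q+N$. By \eqref{approx},
\begin{equation}\label{emp}
\sum_{s<N}\tilde f(\bw_s)\le N(\EE\tilde f+3).
\end{equation}

\emph{Step 4: long words.} We have $f=\tilde f$ outside $E_{\rm long}$, and $\PP(\bw_0\in E_{\rm long})\le Cme^{-\varepsilon g}$. By \eqref{crude} and \eqref{mean},
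$$
\EE\tilde f\le\EE f+Cg^8m^3e^{-\varepsilon g}\le Cm^{3/2}.
$$
By (R1), (R2) and \eqref{crude}, the windows in $E_{\rm long}$ contribute to $\sum_{s<N}f(\bw_s)$ at most
$$
C(\log N)^{16}m^2\big(Nme^{-\varepsilon g}+N^{2/3}\big)\le CN .
$$
Here we used $\log N\le(g+1)^{16}$ and $m\le e^{\sqrt g}$. Together with \eqref{emp} this proves the proposition.
\end{proof}

\subsection{\bf Strong convergence}

The rest of the argument is deterministic. Fix a sample path with $N_*<\infty$ and an admissible system. For $e_0\in\X$ put $e_n=G_{t_n}e_0$, so that
\begin{equation}\label{e}
e_{n+1}=(I-M_nH)e_n=Se_n-D_nHe_n .
\end{equation}
Let $\mu_a=\max\{\|e_n\|:\lfloor a/2\rfloor\le n\le a\}$.

\begin{lemma}\label{compare}
For every integer $a\ge N_*$ and every $r>0$,
\begin{align}
\sum_{n=a}^{3a-1}\|He_n\|&\le C(\log a)^2\mu_a,\label{c1}\\
\|e_n-S^{n-a}e_a\|&\le C_r(\log a)^{-r}\mu_a\qquad(a\le n\le3a),\label{c2}\\
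\sqrt a\,\|Ae_{3a}\|&\le C\mu_a .\label{c3}
\end{align}
\end{lemma}

\begin{proof}
The number $N=3a$ is regular. Let $m$ be as in \eqref{gm}. By (R1) there is $L=C(\log a)^2$ such that $\bar M$ and all $M_n$ with $n<6a$ belong to $\M(L)$. Put $\rho_n=\|Ae_n\|$. Then
$$
\rho_n^2-\rho_{n+1}^2\ge L^{-1}\|He_n\|^2,\qquad\rho_n^2\le\|e_n\|\|He_n\| .
$$
We use the usual recursion for descent methods \cite{BT,N}. If $\rho_a>0$, these inequalities give $\rho_{n+1}^{-2}-\rho_n^{-2}\ge(L\mu_a^2)^{-1}$ for $\lfloor a/2\rfloor\le n<a$. So in every case $\rho_a^2\le2L\mu_a^2/a$, and
\begin{equation}\label{sigma}
\sigma^2:=\sum_{n=a}^{6a-1}\|He_n\|^2\le L\rho_a^2\le2L^2\mu_a^2/a .
\end{equation}
The Cauchy--Schwarz inequality gives \eqref{c1}.

Let $Z_n=\sum_{s=a}^{n-1}D_sHe_s$. Since $He_{s+1}=(I-HM_s)He_s$, we have $Z_{s+m}-Z_s=\Phi(\bw_s)He_s$. Summing over $a\le s<n$ gives
$$
mZ_n=\sum_{s=a}^{n-1}\Phi(\bw_s)He_s-\sum_{j<m}(Z_{n+j}-Z_n)+\sum_{j<m}Z_{a+j}.
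$$
Let $a\le n\le3a$. Testing the first sum against a unit vector and using Proposition \ref{lln}, we bound its norm by $C\sqrt a\,m^{3/4}\sigma$. Each term of the other two sums has norm at most $2L\sqrt m\,\sigma$. By \eqref{sigma} and the growth of $m$,
$$
\|Z_n\|\le CL\big(m^{-1/4}+L\sqrt{m/a}\big)\mu_a\le C_r(\log a)^{-r-1}\mu_a .
$$
From \eqref{e} and summation by parts,
$$
e_n-S^{n-a}e_a=-Z_n+\sum_{s=a+1}^{n-1}(S^{n-1-s}-S^{n-s})Z_s .
$$
By Lemma \ref{avg} the norms of the operators in this sum add up to at most $C\log a$. This proves \eqref{c2}.

Finally let $u_n=S^{n-a}e_a$ for $2a\le n<3a$. Lemma \ref{avg} gives $\|Au_n\|^2\le\|u_n\|\|Hu_n\|\le C\mu_a^2/a$. By monotonicity and convexity,
$$
\rho_{3a}^2\le\rho_n^2\le\|Au_n\|^2+2\la He_n,e_n-u_n\ra .
$$
Sum over these $n$, and use \eqref{c1} and \eqref{c2} with $r=2$, to obtain \eqref{c3}.
\end{proof}

We can now prove the main result.

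\begin{theorem}\label{main}
Let Assumption \ref{A2} hold. The event $\{N_*<\infty\}$ has probability one. Along every sample path in it, the following statements hold for every admissible system.
\begin{enumerate}
\item[(i)] $\|G_k\|+\sqrt k\,\|AG_k\|\le C\sqrt{N_*}$ for all $k\ge0$, where $C$ depends only on $\kappa$ and the law of $w_0$.
\item[(ii)] For all $x_0\in\X$ and $y\in\Ran(A)$, the iterates $x_k$ converge in norm to a solution $\bar x$ of $Ax=y$, and $\|Ax_k-y\|=o(k^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{tail}. For $k\le t_{3N_*}\le CN_*$, statement (i) follows from \eqref{incr} and $\|AG_k\|\le\kappa$.

Put $a_j=2^jN_*$ and $d_j=e_{a_{j+1}}-S^{a_j}e_{a_j}$. For $a_J\le n\le a_{J+1}$,
\begin{equation}\label{duhamel}
e_n=S^{n-a_0}e_{a_0}+\sum_{j<J}S^{n-a_{j+1}}d_j+\big(e_n-S^{n-a_J}e_{a_J}\big).
\end{equation}
Let $U_J=\max_{n\le a_J}\|e_n\|$. Since $\log a_j\ge(j+1)\log2$, Lemma \ref{avg} and \eqref{c2} give
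$$
U_{J+1}\le CU_0+C\sum_{j\le J}(j+1)^{-2}U_j .
$$
By the discrete Gronwall inequality, $\sup_n\|e_n\|\le CU_0\le C\sqrt{N_*}\|e_0\|$.

Now let $t_n\le k<t_{n+1}$ with $n\ge3N_*$. Then $n\le k\le Cn$ by (R1). Combining \eqref{incr}, \eqref{c3} and the monotonicity of the residual, we obtain
\begin{equation}\label{between}
\|G_ke_0\|+\sqrt k\,\|AG_ke_0\|\le\|e_n\|+C\mu_{\lfloor n/3\rfloor}.
\end{equation}
This completes the proof of (i).

For (ii), take $e_0=x_0-\hat x$ with a solution $\hat x$. By \eqref{c2} and the boundedness of $(e_n)$, the series $\sum_j\|d_j\|$ converges and the last term in \eqref{duhamel} tends to zero. Lemma \ref{avg} and dominated convergence show that $e_n$ converges to some $e_\infty\in\ker A$. Put $\bar x=\hat x+e_\infty$. If we start instead from $e_0=x_0-\bar x$, then $e_n\to0$, and \eqref{between} gives (ii).
\end{proof}

\subsection{\bf The discrepancy principle}

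Fix $\tau>1$. The discrepancy principle stops at
\begin{equation}\label{dp}
k_\delta=\min\{k\ge0:\|Ax_k^\delta-y^\delta\|\le\tau\delta\}.
\end{equation}

\begin{theorem}\label{reg}
Along every sample path with $N_*<\infty$, the following holds for every admissible system, every $x_0\in\X$ and every $y\in\Ran(A)$. The index \eqref{dp} is finite, $\delta^2k_\delta\to0$ uniformly in $y^\delta$, and
$$
\lim_{\delta\to0}\ \sup_{\|y^\delta-y\|\le\delta}\|x^\delta_{k_\delta}-\bar x\|=0,
$$
where $\bar x$ is the solution in Theorem \ref{main}. The same limit holds for every a priori rule with $k_\delta\to\infty$ and $\delta^2k_\delta\to0$.
\end{theorem}

\begin{proof}
The a priori statement follows from \eqref{noise} and Theorem \ref{main}. By \eqref{noise}, the index \eqref{dp} does not exceed any $k$ with $\|Ax_k-y\|\le(\tau-1)\delta$, so it is finite. For fixed $\eta>0$, Theorem \ref{main}(ii) shows that $k=\lceil\eta\delta^{-2}\rceil$ has this property when $\delta$ is small. Thus $\delta^2k_\delta\to0$ and $\|x^\delta_{k_\delta}-x_{k_\delta}\|\to0$, uniformly in $y^\delta$.

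Moreover $\|Ax_{k_\delta}-y\|\le(\tau+1)\delta$. Given an integer $K$, for all small $\delta$ this forces either $k_\delta>K$ or $Ax_{k_\delta}=y$. In the second case the exact iteration is stationary from $k_\delta$ on, so $x_{k_\delta}=\bar x$. In both cases $\|x_{k_\delta}-\bar x\|\le\sup_{k>K}\|x_k-\bar x\|$, which tends to zero as $K\to\infty$.
\end{proof}

\section{\bf Extension}\label{s3}

The results of this section hold along the same sample paths. No further null set is removed.

\subsection{\bf Order optimal convergence rates}

Let $A$ be injective. For $s\ge0$ let $\X_s=\Ran(H^s)$, with norm $\|x\|_s=\|H^{-s}x\|$. We use the interpolation of norms and of operators in this Hilbert scale, see \cite[Section 8.4]{EHN}. Put $\bar B=\sum_ic_iB_i$, where $c_i\ge1$ is the expected number of occurrences of $i$ in $w_0$.

\begin{assumption}\label{A3}
The operator $A$ is injective and, for some $\bar\nu>0$, the operators $B_1,\dots,B_b$ and $\bar B^{-1}$ map $\X_{\bar\nu}$ into itself.
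\end{assumption}

For Algorithm \ref{alg} we have $\bar B^{-1}=\sum_i(c_i\gamma_i)^{-1}P_i$, so the mapping condition only requires $P_i\X_{\bar\nu}\subset\X_{\bar\nu}$.

\begin{theorem}\label{rates}
Fix a sample path with $N_*<\infty$. For every admissible system satisfying Assumption \ref{A3}, every $0<\nu<\bar\nu$ and every $\tau>1$, there is a constant $C$ with the following property. If $Ax^\dag=y$, $\|x_0-x^\dag\|_\nu\le\varrho$ and $\|y^\delta-y\|\le\delta$, then the index \eqref{dp} satisfies
$$
k_\delta\le C(\varrho/\delta)^{\frac2{2\nu+1}},\qquad
\|x_{k_\delta}^\delta-x^\dag\|\le C\varrho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}} .
$$
\end{theorem}

\begin{proof}
In this proof constants may depend on the path, the system, $\nu$, $\bar\nu$ and $\tau$.

\emph{Step 1: the averaged iteration.} By the closed graph theorem and interpolation, $B_i$ and $\bar B^{-1}$ are bounded on $\X_s$ for $0\le s\le\bar\nu$. Write $s'=\max\{s-1,0\}$, so that $H:\X_{s'}\to\X_s$ is bounded. From \eqref{u},
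$$
M(w)=\sum_{k<|w|}B_{j_k}\big(I-HM(j_0,\dots,j_{k-1})\big).
$$
Starting from Lemma \ref{stab}, induction on $\lceil s\rceil$ gives
\begin{equation}\label{Ms}
\|M(w)x\|_s\le C|w|^{1+\lceil s\rceil}\|x\|_s .
\end{equation}
Taking expectations, we see that $\bar M$ is bounded on $\X_s$ and that $\bar B-\bar M$ is bounded from $\X_{s'}$ to $\X_s$. The identity $\bar M^{-1}=\bar B^{-1}(I+(\bar B-\bar M)\bar M^{-1})$ and another induction show that $\bar M^{-1}$ is bounded on $\X_s$. We claim that
\begin{equation}\label{Ss}
\|S^nx\|_s+(n+1)^s\|S^nx\|\le C\|x\|_s\qquad(0\le s\le\bar\nu).
\end{equation}
The operator $\hat S=\bar M^{-1}S\bar M=I-H\bar M$ satisfies $\hat S^nH=HS^n$. By Lemma \ref{avg} it obeys the inequality in \eqref{Ss} for $s=0$ and $s=1$, and hence for $0\le s\le1$. Conjugation by $\bar M$ proves \eqref{Ss} for $s\le\min\{1,\bar\nu\}$. For $s>1$ write $x=\bar MHx'$ with $\|x'\|_{s-1}\le C\|x\|_s$. Then $S^nx=\bar MHS^{\lceil n/2\rceil}S^{\lfloor n/2\rfloor}x'$, and \eqref{Ss} follows from the case $s-1$ and Lemma \ref{avg}.

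\emph{Step 2: the ends of the words.} Let $e_0=x_0-x^\dag$, $a_j=2^jN_*$ and
$$
V_J=\max_{n\le a_J}\big(\|e_n\|_\nu+(n+1)^\nu\|e_n\|\big).
$$
Fix $s$ with $\nu<s\le\min\{\bar\nu,\nu+1\}$. For $a=a_j\le n\le2a$ consider
$$
d=e_n-S^{n-a}e_a=-\sum_{l=a}^{n-1}S^{n-1-l}D_lHe_l .
$$
Since $\mu_a\le Ca^{-\nu}V_j$, \eqref{c2} gives $\|d\|\le C_r(\log a)^{-r}a^{-\nu}V_j$. Splitting the spectrum of $H$ at $1/a$ gives
$$
\|He_l\|_s\le a^{s-1-\nu}\|e_l\|_\nu+a^s\|He_l\| .
$$
With \eqref{Ms}, (R1), \eqref{Ss} and \eqref{c1}, this yields $\|d\|_s\le C(\log a)^Ca^{s-\nu}V_{j+1}$. We now use $\|d\|_\nu\le\|d\|^{1-\nu/s}\|d\|_s^{\nu/s}$. The powers of $a$ cancel, and for $r$ large enough we obtain
$$
\|d\|_\nu+a^\nu\|d\|\le C(j+1)^{-2}V_{j+1}.
$$
By \eqref{Ss}, for $0\le l\le n$,
$$
\|S^{n-l}x\|_\nu+(n+1)^\nu\|S^{n-l}x\|\le C\big(\|x\|_\nu+l^\nu\|x\|\big).
$$
Therefore \eqref{duhamel} implies
$$
V_{J+1}\le CV_0+C\sum_{j\le J}(j+1)^{-2}V_{j+1}.
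$$
Choose $j_0$ with $C\sum_{j\ge j_0}(j+1)^{-2}\le1/2$. Since $V_J$ is finite and nondecreasing, the terms with $j\ge j_0$ can be absorbed on the left. Each step of the iteration is bounded on $\X_\nu$, so $\sup_JV_J\le CV_{j_0}\le C\varrho$.

\emph{Step 3: all iterates.} Let $t_n\le k<t_{n+1}$ and $n\ge3N_*$. By \eqref{Ms}, (R1), Step 2 and interpolation,
$$
\|G_ke_0-e_n\|_\nu\le C(\log n)^C\|e_n\|_{\nu'}\le C(\log n)^Cn^{\nu'-\nu}\varrho\le C\varrho .
$$
Together with \eqref{between}, and after enlarging $C$ for the finitely many remaining $k$, this gives
$$
\|x_k-x^\dag\|_\nu+(k+1)^{\nu+1/2}\|Ax_k-y\|\le C\varrho\qquad(k\ge0).
$$
If $k_\delta\ge1$, then $(\tau-1)\delta\le\|Ax_{k_\delta-1}-y\|$ by \eqref{noise}, which proves the bound on $k_\delta$. Also $\|Ax_{k_\delta}-y\|\le(\tau+1)\delta$. Apply the interpolation inequality
$\|x\|\le\|x\|_\nu^{1/(2\nu+1)}\|Ax\|^{2\nu/(2\nu+1)}$
to $x=x_{k_\delta}-x^\dag$, and add the bound $\|x^\delta_{k_\delta}-x_{k_\delta}\|\le\kappa\sqrt{k_\delta}\,\delta$.
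\end{proof}

\subsection{\bf The Landweber--Kaczmarz method}

By duality, Theorem \ref{main} also applies when the data are split into blocks. Let $F=(F_1,\dots,F_b)$ be a bounded operator from a Hilbert space into a product of Hilbert spaces. Let $Fu^\dag=z$ and $\|z^\delta-z\|\le\delta$. Consider
$$
u^\delta_{k+1}=u_k^\delta-\gamma_{i_k}F_{i_k}^*(F_{i_k}u_k^\delta-z^\delta_{i_k}),\qquad u_0^\delta=u_0,\qquad0<\gamma_i<2/\|F_i\|^2 .
$$
For independent indices this is stochastic gradient descent. The system $A=F^*$, $B_i=\gamma_iP_i$ is admissible for some $\kappa$.

\begin{corollary}
Along every sample path with $N_*<\infty$, and for all such problems with $u_0-u^\dag=(F^*F)^\nu v$, $0<\nu\le1/2$,
$$
\|u_k^\delta-u^\dag\|\le C(N_*/k)^\nu\|v\|+\kappa\sqrt k\,\delta\qquad(k\ge1).
$$
Here $C$ depends only on $\kappa$ and the law of $w_0$. In particular, $k\asymp\delta^{-2/(2\nu+1)}$ gives the rate $O(\delta^{2\nu/(2\nu+1)})$.
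\end{corollary}

\begin{proof}
Let $w=(i_0,\dots,i_{k-1})$ and $T_k=(I-AB_{i_{k-1}}A^*)\cdots(I-AB_{i_0}A^*)$. By \eqref{M},
$$
u_k^\delta-u^\dag=T_k(u_0-u^\dag)+AM(w)(z^\delta-z).
$$
Lemma \ref{stab} for the reversed word gives $\|AM(w)\|\le\kappa\sqrt k$. Moreover $\|T_k\|\le1$ and $\|T_k(AA^*)^{1/2}\|=\|T_kA\|=\|AG_k\|\le C\sqrt{N_*/k}$. Interpolation gives $\|T_k(AA^*)^\nu\|\le C(N_*/k)^\nu$.
\end{proof}

\section{\bf Examples}\label{s4}

\subsection{\bf Convergence for each problem is not enough}\label{ex1}

Let $\X=\ell^2\times\ell^2$ and $\Y=\ell^2$. Consider the snapshot of two frames
$$
(Ax)(j)=\theta_jx_1(j)+x_2(j),
$$
where the mask $(\theta_j)$ has values in $\{1,\frac12,\frac13,\dots\}$ and takes each of them infinitely often. Start from zero and use step size one. Change the sampling so that, at every step, each pixel $j$ chooses the frame to be updated by its own fair coin. The coordinate projections used in successive steps are still independent and identically distributed with mean $I/2$.

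Let $T_j$ be the number of steps before pixel $j$ first chooses frame 2. After $T_j+1$ steps its residual is zero. At all times $|x_{k,1}(j)|\le T_j|y(j)|$ and $|x_{k,2}(j)|\le|y(j)|$. For fixed $y$ we have $\EE\sum_j(1+T_j^2)y(j)^2<\infty$. By dominated convergence, $x_k$ converges in norm to a solution almost surely.

On the other hand, almost surely there is for every $n$ a pixel with $\theta_j=1/n$ and $T_j\ge n^2$. At this pixel
$$
x_{n^2,1}(j)=n\big(1-(1-n^{-2})^{n^2}\big)y(j),
$$
so the linear map $y\mapsto x_{n^2}$ has norm at least $n/2$. By the uniform boundedness principle, almost every sample path produces unbounded iterates for some $y\in\ell^2=\Ran(A)$.

\subsection{\bf Dependence on the sample path}

The exceptional set in Theorem \ref{main} cannot be omitted. Kopeck\'a and M\"uller \cite{KM} constructed orthogonal projections $Q_1,Q_2,Q_3$ in a Hilbert space $\Y$, a vector $z$ and a control for which $Q_{i_k}\cdots Q_{i_0}z$ does not converge in norm. Let $A_i$ be the inclusion of $\ker Q_i$ in $\Y$ and let $\gamma_i=1$. Then the residuals satisfy $r_{k+1}=Q_{i_k}r_k$. If the iterates converged for all attainable data, the products would converge strongly on $\Ran(A)$, and hence on its closure. They equal the identity on $\Ran(A)^\perp$, so they would converge everywhere, a contradiction.

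Nor can $\sqrt{N_*}$ be replaced by a deterministic constant. Let $A(x_1,x_2)=Kx_1+x_2$, $x_0=0$ and $y\in\overline{\Ran(K)}\setminus\Ran(K)$. Under uniform sampling, with probability $2^{-k}$ the first $k$ steps are Landweber steps for $Kx_1=y$. The norms of these Landweber iterates tend to infinity \cite[Theorem 6.1]{EHN}. Thus the uniform boundedness hypothesis of \cite[Remark 2.5]{JL} fails in general.

If $A$ is not injective, the limit $\bar x$ may depend on the path. Take $A(x_1,x_2)=x_1+x_2$ on $\mathbb R^2$, $y=1$, $x_0=0$, $\gamma_i=1/2$ and uniform sampling. Then $\bar x_1=\sum_k2^{-k-1}\mathbf 1_{\{i_k=1\}}$ is uniformly distributed on $[0,1]$. The iterates are uniformly bounded, so this example also shows that boundedness does not identify $\bar x$ as the minimum norm solution, contrary to \cite[Remark 2.5]{JL}.

\subsection{\bf Smooth solutions and adjacent blocks}

Let $A$ be a convolution on $L^2(\mathbb T^d)$ whose Fourier multiplier has modulus comparable to $(1+|n|)^{-\beta}$, $\beta>0$. Then $\X_\nu$ is the Sobolev space $W^{2\beta\nu,2}$. The indicator of a box is a multiplier of $W^{s,2}$ for $0\le s<1/2$ \cite{St}. For a partition into boxes, Theorem \ref{rates} therefore gives
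\begin{equation}\label{sob}
\|x^\delta_{k_\delta}-x^\dag\|=O\big(\delta^{s/(s+\beta)}\big)\qquad\text{if }x_0-x^\dag\in W^{s,2}
\end{equation}
and $0<s<1/2$. For higher smoothness Assumption \ref{A3} fails, because a block update creates jumps at the interfaces.

Now take a smooth partition of unity $\psi_i\ge0$ subordinate to slightly enlarged boxes, and let $B_ix=\gamma\psi_ix$ with $0<\gamma<2/\max_i\|A\psi_iA^*\|$. Each step still changes only one patch. Both $B_i$ and $\bar B^{-1}$ are multiplications by smooth functions, so Assumption \ref{A3} holds for every $\bar\nu$. Hence \eqref{sob} holds for every $s>0$. For these problems, the mismatch described in \cite[Section 5]{JL} can thus be prevented from affecting the order of convergence, along almost every sample path and for all data at once.

\section{\bf Conclusions}

The conditions (R1) and (R2) involve only the order of the blocks. They hold eventually along almost every path of the usual sampling rules, and they make block coordinate descent a strongly convergent regularization method for every linear problem in Hilbert spaces. The same paths are order optimal when the blocks preserve the source sets. We have not tracked the dependence of the constants on $b$. The proof uses linearity throughout, and it leaves open whether a single path can serve all problems when a convex penalty is included.

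\end{document}
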